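\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb R}
\newcommand{\BH}{\mathbb H}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BB}{\mathbb B}
\newcommand{\CG}{\mathcal G}
\newcommand{\CK}{\mathcal K}
\newcommand{\CW}{\mathcal W}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Closed hyperbolic submanifolds of optimal reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the supremum of the reach of closed hyperbolic $d$-manifolds isometrically embedded in euclidean spaces is $\sqrt{(d+2)/(2d-2)}$. We deduce, to second order in the scale, the sharp upper bound for the growth of the correlation integral of a reach-$1$ manifold.
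\end{abstract}

\maketitle

\section{Introduction}

Guarantees in manifold learning usually assume that the data come from a closed submanifold $M\subset\BR^s$ with reach $\tau(M)\ge 1$. The sectional curvature of such a manifold lies in $[-2,1]$, so one can bound volumes by comparing $M$ with the unit sphere and with the hyperbolic space of curvature $-2$; see for example \cite{GS,IST}. This is how Grillet and Souto \cite{GS} analyse the correlation estimator of the dimension. On large samples, that estimator rounds the slope
\begin{equation}\label{eq slope}
\frac{\log\vol(DM(\epsilon_1))-\log\vol(DM(\epsilon_2))}{\log\epsilon_1-\log\epsilon_2},
\end{equation}
where $DM(\epsilon)=\{(x,y)\in M\times M:|x-y|\le\epsilon\}$ is the {\em thick diagonal}. In \cite[Theorem 1.2]{GS} the spherical model gives a lower bound for \eqref{eq slope} and the hyperbolic model gives an upper bound.

The two models are not on the same footing. The sphere is itself a closed reach-$1$ submanifold. Hyperbolic space grows exponentially, and hence has no isometric embedding of positive reach in any $\BR^s$ \cite{Tubed}. One can have curvature $-2$ at a single saddle point, but the thick diagonal sees all of $M$, and $M$ has to close up without coming near itself. We are led to the following question: {\em How negatively curved can a closed reach-$1$ manifold be, and how fast can its thick diagonal really grow?}

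We have not found this question in the literature. The closest results we know concern immersions into the unit ball: Gromov constructed flat tori of small normal curvature \cite{Gromov}, and Petrunin proved that they are optimal \cite{Petrunin}. A version of the Gauss formula from \cite{Petrunin} immediately gives an obstruction in our setting as well. Our main result is that this obstruction is sharp in every dimension. For $d\ge 2$ set
$$\tau_d=\sqrt{\frac{d+2}{2(d-1)}}.$$

\begin{theorem}\label{thm main}
Every closed hyperbolic $d$-manifold isometrically embedded in a euclidean space has reach less than $\tau_d$.

Conversely, let $M_0$ be a closed hyperbolic $d$-manifold, and if $d\ge 4$ suppose that it is a standard arithmetic manifold. Then for every $\tau<\tau_d$ some finite cover of $M_0$ has a smooth isometric embedding into a euclidean space with reach at least $\tau$.
\end{theorem}

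Here {\em hyperbolic} means of constant curvature $-1$. The {\em standard} arithmetic manifolds are those defined by quadratic forms, and closed ones exist in every dimension. After rescaling we get the first part of the answer.

\begin{cor}\label{cor curvature}
Every closed $d$-dimensional submanifold with reach at least $1$ has a tangent plane of curvature greater than $-\tau_d^2$. For every $0<\kappa<\tau_d^2$ there is such a submanifold with constant curvature $-\kappa$. In particular, a closed orientable surface of genus $\mathbf g$ and reach at least $1$ has area greater than $2\pi(\mathbf g-1)$, and the constant $2\pi$ is optimal.
\end{cor}

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$d$ & $2$ & $3$ & $4$ & $5$ & $10$ & $\to\infty$\\ \hline
optimal reach $\tau_d$ & $1.414$ & $1.118$ & $1$ & $0.935$ & $0.816$ & $0.707$\\ \hline
optimal curvature $-\tau_d^2$ & $-2$ & $-5/4$ & $-1$ & $-7/8$ & $-2/3$ & $-1/2$\\ \hline
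\end{tabular}
\end{center}
\medskip

The same manifolds are extremal for the slope \eqref{eq slope}, up to terms of higher order.

\begin{theorem}\label{thm diagonal}
For $d\ge 2$ and $0<\epsilon_2<\epsilon_1\le 1$ we have
$$\sup_M\ \log\frac{\vol(DM(\epsilon_1))}{\vol(DM(\epsilon_2))}=d\log\frac{\epsilon_1}{\epsilon_2}+\frac d8\,(\epsilon_1^2-\epsilon_2^2)+O(\epsilon_1^4).$$
The supremum is over all closed $d$-dimensional submanifolds of euclidean spaces with reach at least $1$, and the implied constant depends only on $d$.
\end{theorem}

The upper bounds are proved in Section \ref{sec geometry}. The Gauss formula also shows what a nearly optimal embedding must look like: on average it is almost minimal, and its geodesics all bend by almost the same amount. In Section \ref{sec model} we recall a copy of $\BH^d$ in Hilbert space which has these properties exactly, and approximate it by maps defined on finite covers of $M_0$. These maps may bring distant points together. In Section \ref{sec bottleneck} we use right-angled Coxeter groups to find extra coordinates which push such points apart at a negligible cost in curvature. We assemble the embeddings in Section \ref{sec embeddings}. In Section \ref{sec compare} we prove Theorem \ref{thm diagonal} and compare it with the bound in \cite{GS}.

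\subsection*{The choice of cover}
The cover in Theorem \ref{thm main} has to be chosen with care, because a spectral gap keeps the reach away from $\tau_d$. Let $\lambda_1(M)$ be the first positive eigenvalue of the Laplacian, and set
$$\tau_d(\lambda)=\sqrt{\frac{d+2}{2(d-1)+3\lambda}}.$$

\begin{theorem}\label{thm spectral}
Let $d\ge 2$.
\begin{enumerate}
\item Every isometric embedding of a closed hyperbolic $d$-manifold $M$ into a euclidean space has reach at most $\tau_d(\lambda_1(M))$.
\item For every $\tau<\tau_d\big(\frac14(d-1)^2\big)$ there is $L$ such that every closed hyperbolic $d$-manifold with injectivity radius at least $L$ has an isometric embedding with reach at least $\tau$.
\end{enumerate}
\end{theorem}

For example, along any sequence of hyperbolic surfaces with $\inj\to\infty$ and $\lambda_1\to\frac14$, the best possible reach tends to $4/\sqrt{11}\simeq 1.206$ rather than to $\sqrt2$.

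\section{Some geometry}\label{sec geometry}

Throughout, manifolds are connected and of dimension $d\ge 2$, and maps between them are smooth. We write $d_M$ for the inner distance of $M$ and $\omega_d$ for the volume of the unit ball in $\BR^d$. For $M\subset\BR^s$ we write $\BB^M(x,\epsilon)=\{y\in M:|x-y|\le\epsilon\}$. Geodesics have unit speed. The {\em normal curvatures} of an isometric immersion $X$ are the numbers $|(X\circ c)''|=|\II(c',c')|$, where $c$ is a geodesic.

\subsection{Reach-1 manifolds}
The {\em reach} $\tau(M)$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. The normal curvatures of $M$ are at most $1/\tau(M)$ \cite[Proposition 6.1]{NSW}. If $\tau(M)\ge 1$, then by \cite[Proposition 3.1 and Corollary 3.2]{GS} the sectional curvature lies in $[-2,1]$, we have $\inj(M)\ge\frac\pi2$, and $\BB^M(x,1)$ lies in the inner ball of radius $\frac\pi3$ around $x$.

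To bound the reach from below we will use the following criterion.

\begin{lemma}\label{lem criterion}
Let $X:M\to\BR^s$ be an isometric immersion of a closed manifold, with normal curvatures at most $1/\tau$. Suppose that $|X(x)-X(y)|\ge 2\tau$ whenever $d_M(x,y)\ge\pi\tau$. Then $X$ is an embedding with reach at least $\tau$.
\end{lemma}

\begin{proof}
A unit speed curve $c$ in a Hilbert space with $|c''|\le 1/\tau$ satisfies $\langle c'(a),c'(b)\rangle\ge\cos\frac{a-b}\tau$ for $|a-b|\le\pi\tau$. Projecting to $c'(\ell/2)$ we get
\begin{equation}\label{eq chord}
|c(\ell)-c(0)|\ge 2\tau\sin\frac{\ell}{2\tau}\qquad\text{for }0\le\ell\le\pi\tau.
\end{equation}
Hence $X$ is injective, and $|X(x)-X(y)|<2\tau$ implies
$$d_M(x,y)\le 2\tau\arcsin\frac{|X(x)-X(y)|}{2\tau}.$$
By \cite[Theorem 1]{BLW}, a closed set with this property has reach at least $\tau$.
\end{proof}

\subsection{The Gauss formula}
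Let $H=\Delta X$ be the trace of the second fundamental form, and let $\mathcal N$ be the mean of $|\II(v,v)|^2$ over the unit vectors at a point. We have $\Sc=|H|^2-|\II|^2$ and $d(d+2)\,\mathcal N=|H|^2+2|\II|^2$. This gives Petrunin's formula \cite[2.1]{Petrunin} for the scalar curvature:
\begin{equation}\label{eq gauss}
\Sc=\frac32\,|H|^2-\frac{d(d+2)}2\,\mathcal N.
\end{equation}
Expanding the coordinates of $X$ in eigenfunctions gives Reilly's inequality \cite{Reilly}
$$\int_M|H|^2\ge\lambda_1(M)\int_M|dX|^2=\lambda_1(M)\,d\,\vol(M).$$
So the mean scalar curvature of a closed submanifold satisfies
\begin{equation}\label{eq mean scalar}
\overline{\Sc}\ \ge\ \frac{3d}2\,\lambda_1(M)-\frac{d(d+2)}{2\,\tau(M)^2}\ >\ -d(d-1)\,\frac{\tau_d^2}{\tau(M)^2}.
\end{equation}
Hyperbolic manifolds have $\Sc=-d(d-1)$. We have thus proved the first assertions of Theorem \ref{thm main}, Corollary \ref{cor curvature} and Theorem \ref{thm spectral}.

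\subsection{Volume of thick diagonal}
The bounds in \cite{GS} are proved one ball at a time. We average over the center first, which lets us replace the sectional curvature by $\overline{\Sc}$.

\begin{prop}\label{prop upper}
If $M\subset\BR^s$ is closed with $\tau(M)\ge1$, then for $0<\epsilon_2<\epsilon_1\le1$ we have
$$\log\frac{\vol(DM(\epsilon_1))}{\vol(DM(\epsilon_2))}\le d\log\frac{\epsilon_1}{\epsilon_2}+\frac d8\,(\epsilon_1^2-\epsilon_2^2)+O(\epsilon_1^4),$$
where the implied constant depends only on $d$.
\end{prop}

\begin{proof}
All implied constants below depend only on $d$. For a unit tangent vector $v$, let $c_v$ be the geodesic with $c_v'(0)=v$ and let $r_v(t)=|c_v(t)-c_v(0)|$. From $\langle c_v'(a),c_v'(b)\rangle\ge\cos(a-b)$ we get $\frac{\sin t}t\le r_v'(t)\le1$ on $(0,\frac\pi2]$. So, for $\epsilon\le 1$, the set $\BB^M(x,\epsilon)$ is given in polar coordinates by $t\le\ell_v$, where $r_v(\ell_v)=\epsilon$ and
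$$\ell_v-\epsilon=(\epsilon-r_v(\epsilon))\,(1+O(\epsilon^2))=O(\epsilon^3).$$
It follows that
\begin{align*}
\Big(\frac{\ell_v}\epsilon\Big)^d&=1+\frac d2\cdot\frac{\epsilon^2-r_v(\epsilon)^2}{\epsilon^2}+O(\epsilon^4)\\
&=1+\frac d{4\epsilon^2}\int_0^\epsilon\!\!\int_0^\epsilon|c_v'(a)-c_v'(b)|^2\,da\,db+O(\epsilon^4).
\end{align*}
Integrating the Jacobi equation twice, and using only that the curvature is bounded, we find that the volume element in polar coordinates is
$$t^{d-1}\Big(1-\frac1t\int_0^t a\,(t-a)\Ric(c_v'(a))\,da+O(t^4)\Big).$$
We integrate over $t\le\ell_v$ and then average over the unit tangent bundle. In the Ricci term we may replace $\ell_v$ by $\epsilon$, at a cost of $O(\epsilon^{d+4})$. Let $B(t)$ be the mean of $|c_v'(t)-c_v'(0)|^2$. Since the geodesic flow preserves the Liouville measure, we obtain
$$\frac{\vol(DM(\epsilon))}{\vol(M)\,\omega_d\,\epsilon^d}=1-\frac{\overline{\Sc}}{6(d+2)}\,\epsilon^2+\frac d2\int_0^1(1-u)\,B(\epsilon u)\,du+O(\epsilon^4).$$
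The left side is $1+O(\epsilon^2)$, and is bounded away from $0$ by comparison with the sphere. Its logarithm is therefore the sum of the two middle terms, up to $O(\epsilon^4)$.

Now pass from $\epsilon_2$ to $\epsilon_1$. By \eqref{eq mean scalar}, the first of these terms grows by at most $\frac d{12}(\epsilon_1^2-\epsilon_2^2)$. Since $B'(t)\le 2t$, the second grows by at most $\frac d{24}(\epsilon_1^2-\epsilon_2^2)$.
\end{proof}

\section{The model}\label{sec model}

\subsection{The manifolds we work with}
Let $M_0=\Gamma\backslash\BH^d$ be as in the second part of Theorem \ref{thm main}, and let $G$ be the group of orientation preserving isometries of $\BH^d$. After replacing $M_0$ by a finite cover, we have $\Gamma\subset G$ and the following known facts.

\begin{itemize}
\item[(A)] {\em $\Gamma$ is a retract of a finite index subgroup of a finitely generated right-angled Coxeter group, and $H^1(M_0;\BZ)\ne0$.}

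Indeed, $\Gamma$ is virtually compact special: this is classical for $d=2$, due to Agol \cite{Agol} for $d=3$, and due to Bergeron, Haglund and Wise \cite{BHW} in the arithmetic case. The retraction then comes from \cite{HW} and \cite{DJ}. For the cohomology see \cite{Agol,Millson}.

\item[(B)] {\em Suppose that $d\le3$. Let $\pi$ be an orthogonal representation of $\Gamma$ on a separable Hilbert space, and let $v_1,\dots,v_m$ be vectors. Then there are finite dimensional orthogonal representations $\pi_n$ with finite image, and vectors $v^n_i$, such that $\langle\pi_n(\gamma)v_i^n,v_j^n\rangle\to\langle\pi(\gamma)v_i,v_j\rangle$ for all $\gamma,i,j$.}

This is property FD of Lubotzky and Shalom \cite{LS}, applied to the complexification of $\pi$. It holds for surfaces and for virtually fibered closed hyperbolic $3$-manifolds \cite{LS,BT}, and all closed hyperbolic $3$-manifolds are virtually fibered \cite{Agol}.

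\item[(C)] {\em If $\Gamma$ is arithmetic, then the right action of $\Gamma$ on $\Gamma\backslash G$ has a sequence of finite orbits which equidistributes with respect to Haar measure.}

This is the equidistribution of Hecke points \cite{EO}.
\end{itemize}

We also fix a smooth function $\chi\ge 0$ on $\BH^d$, with compact support $K$, such that $\sum_{\gamma\in\Gamma}\chi(\gamma^{-1}x)=1$ for all $x$.

\subsection{A minimal hyperbolic space}
For a map $F$ into a Hilbert space, write $g_F$ for the induced quadratic form and set $\Psi_F(x,y)=|F(x)-F(y)|^2$. Along a geodesic $c$ we have
\begin{equation}\label{eq derivatives}
|(F\circ c)^{(j)}(0)|^2=-\tfrac12\,\partial_a^j\partial_b^j\,\Psi_F(c(a),c(b))\big|_{a=b=0}\qquad(j=1,2).
\end{equation}
So the kernel $\Psi_F$ determines both $g_F$ and the bending of geodesics. The kernel we want is $\Psi(x,y)=\psi(d_{\BH^d}(x,y))$, where
$$\psi(0)=0,\qquad\psi'(r)=\frac{2d}{\sinh^{d-1}r}\int_0^r\sinh^{d-1}t\,dt.$$
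This is the radial solution of $\Delta\psi=2d$. It is strictly increasing, and
\begin{equation}\label{eq psi}
\psi(r)=r^2-\frac{r^4}{12\,\tau_d^2}+O(r^6).
\end{equation}

By (A) and Hodge theory there is a harmonic function $u$ on $\BH^d$ such that $du$ is $\Gamma$-invariant, its periods lie in $p\BZ$ for some $p>0$, and the mean of $|du|^2$ over $M_0$ is $d$. With $da$ the Haar probability measure, we have
\begin{equation}\label{eq average}
\Psi(x,y)=\int_{\Gamma\backslash G}\big(u(ax)-u(ay)\big)^2\,da.
\end{equation}
Indeed, the right side is smooth and $G$-invariant, vanishes for $x=y$, and has Laplacian $2d$ in $y$.

Fix $o\in\BH^d$ and define $\Phi:\BH^d\to L^2(\Gamma\backslash G)$ by $\Phi(x)(a)=u(ax)-u(ao)$. Then $\Psi_\Phi=\Psi$. By \eqref{eq derivatives} and \eqref{eq psi}, the map $\Phi$ is isometric and all its normal curvatures equal $1/\tau_d$. From \eqref{eq chord} we get
\begin{equation}\label{eq room}
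\sqrt{\psi(\pi\tau)}\ \ge\ 2\tau_d\sin\frac{\pi\tau}{2\tau_d}\ >\ 2\tau\qquad\text{for }0<\tau<\tau_d.
\end{equation}
This model is classical. For $d=2$ it is Bieberbach's surface \cite{Bieberbach}, and for invariant Hilbertian distances in general see \cite{FH}.

\subsection{Approximating the model}
Say that a map $F:\BH^d\to\BR^s$ is {\em periodic} if it is invariant under a finite index subgroup of $\Gamma$, and $\Psi_F$ is invariant under the diagonal action of all of $\Gamma$.

\begin{prop}\label{prop approx}
There are periodic maps $F_n:\BH^d\to\BR^{s_n}$ such that $\Psi_{F_n}\to\Psi$, with all derivatives, uniformly on compact sets.
\end{prop}

\begin{proof}
Let $\CK$ be the closure, in this topology, of the set of kernels of periodic maps. We have to show that $\Psi\in\CK$.

Suppose first that $\Gamma$ is arithmetic, and let $\{\Gamma a_1,\dots,\Gamma a_m\}$ be a finite orbit as in (C). Each $\Gamma\cap a_j^{-1}\Gamma a_j$ has finite index in $\Gamma$, and shifts $u\circ a_j$ by elements of $p\BZ$. Hence the map to $\mathbb C^m$ with coordinates
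$$x\mapsto\frac1{\sqrt m}\cdot\frac{np}{2\pi}\exp\Big(\frac{2\pi i\,u(a_jx)}{np}\Big)$$
is invariant under a finite index subgroup. Its kernel is $\Gamma$-invariant because $\Gamma$ permutes the cosets $\Gamma a_j$. Letting $n\to\infty$ we see that $\CK$ contains
$$\frac1m\sum_j\big(u(a_jx)-u(a_jy)\big)^2.$$
By (C) and \eqref{eq average}, a sequence of such kernels converges pointwise to $\Psi$. Their derivatives of each order are uniformly bounded on compact sets, so $\Psi\in\CK$.

Suppose now that $d\le3$. For $t>0$ consider the smooth map
$$P(x)=\frac{e^{-t|\Phi(x)|^2}}{\sqrt{2t}}\ \bigoplus_{k\ge0}\sqrt{\frac{(2t)^k}{k!}}\ \Phi(x)^{\otimes k}.$$
It satisfies $\langle P(x),P(y)\rangle=\frac1{2t}e^{-t\Psi(x,y)}$. So $P$ is equivariant for an orthogonal representation $\pi$ of $\Gamma$ on the closed span of its image, and $\Psi_P=\frac1t(1-e^{-t\Psi})$ tends to $\Psi$ as $t\to0$. It suffices to prove that $\Psi_P\in\CK$.

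We have $P(x)=\sum_\gamma\pi(\gamma)\,(\chi P)(\gamma^{-1}x)$. Expand $\chi P=\sum_if_iv_i$ in an orthonormal basis. The $f_i$ are smooth and supported in $K$, and the series converges uniformly with all derivatives. Thus $P$ is the limit of the maps
$$P_m(x)=\sum_{\gamma\in\Gamma}\sum_{i\le m}f_i(\gamma^{-1}x)\,\pi(\gamma)v_i.$$
In this formula replace $\pi$ and $v_i$ by the $\pi_n$ and $v_i^n$ given by (B). The new maps are $\pi_n$-equivariant, hence periodic. On a compact set only finitely many $\gamma$ contribute, so their kernels converge to $\Psi_{P_m}$. Therefore $\Psi_{P_m}\in\CK$ for all $m$, and $\Psi_P\in\CK$.
\end{proof}

\section{Removing bottlenecks}\label{sec bottleneck}

Proposition \ref{prop approx} says nothing about pairs of distant points. The goal of this section is to separate them.

\begin{prop}\label{prop separate}
There are constants $C_1,C_2,\dots$ and a function $D(\cdot)$, depending only on $M_0$, with the following property. For every $A>0$ and every finite cover $M_1$ of $M_0$, there are a finite cover $M$ of $M_1$ and a map $Z:M\to\BR^q$ such that $|\nabla^kZ|\le C_k$ for all $k\ge1$, and
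$$|Z(x)-Z(y)|\ge A\quad\text{whenever}\quad d_M(x,y)>D(A).$$
\end{prop}

What matters is that neither $C_k$ nor $D(A)$ depends on $M_1$. The map $Z$ counts, modulo $2$, how often a path crosses each wall of a finite quotient. For graphs this idea is due to Arzhantseva, Guentner and \v Spakula \cite{AGS}. In building the quotient we borrow ideas from Otto's inductive construction of acyclic groups \cite{Otto}, and from the use of retractions by Januszkiewicz and \'Swi\k atkowski \cite{JS}.

\subsection{Some Coxeter groups}
Let $W$ be a right-angled Coxeter group: it is generated by a finite set $S$ of involutions, and the only further relations say that certain pairs commute. Write $|w|$ for the word length. For $s\in S$ let $\st(s)$ be the set of generators commuting with $s$, and put $\lk(s)=\st(s)\setminus s$ and $\hat s=S\setminus s$.

A subset $T\subset S$ generates a right-angled Coxeter group $W_T$, and killing the other generators defines a retraction $\rho_T:W\to W_T$. We write $Q_T$ for the image of $W_T$ in a quotient $Q$ of $W$.

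\begin{lemma}\label{lem quotient}
Given $L\ge1$ and a finite index normal subgroup $\Lambda_0\subset W$, there is a finite quotient $Q$ of $W$, with kernel in $\Lambda_0$, such that:
\begin{enumerate}
\item Every $\rho_T$ descends to an endomorphism of $Q$.
\item If $s\in S$, $1\le m\le L$, and $k_1,\dots,k_m\in Q_{\hat s}$ with $k_2,\dots,k_m\notin Q_{\lk(s)}$, then $k_1s\,k_2s\cdots k_ms\notin Q_{\hat s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite set $E$, let $J(E)$ be the quotient of $\langle E\mid e^2=1\text{ for }e\in E\rangle$ by the intersection of the kernels of all its homomorphisms to the symmetric group of $\{0,\dots,L\}$. This group is finite, and every map $E\to E'$ induces a homomorphism $J(E)\to J(E')$. A word $e_1\cdots e_m$ with $1\le m\le L$ and $e_i\ne e_{i+1}$ is non-trivial in $J(E)$. To see this, let each $e$ act as the product of the disjoint transpositions $(i-1\ \ i)$ with $e_i=e$; the word then sends $m$ to $0$.

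We define finite index normal subgroups $\Lambda_T\subset W_T$ by induction on $|T|$, starting with $\Lambda_\emptyset=1$. For $s\in T$ let
$$E_{T,s}=W_{T\setminus s}\,/\,\Lambda_{T\setminus s}W_{T\cap\lk(s)}.$$
There is a homomorphism
$$\phi_{T,s}:W_T\to J(E_{T,s})\rtimes\big(W_{T\setminus s}/\Lambda_{T\setminus s}\big)$$
which is the quotient map on $W_{T\setminus s}$, and which sends $s$ to the generator given by the trivial coset. We set $\Lambda_T=\Lambda_0\cap\bigcap_{s\in T}\ker\phi_{T,s}$, and claim that
\begin{equation}\label{eq nested}
\rho_{T\setminus t}(\Lambda_T)\subset\Lambda_{T\setminus t}\subset\Lambda_T\qquad\text{for all }t\in T.
\end{equation}
The first inclusion follows by composing $\phi_{T,t}$ with the projection to the second factor. We prove the second by induction on $|T|$. Clearly $\Lambda_{T\setminus t}$ lies in $\Lambda_0$ and is killed by $\phi_{T,t}$. For $s\ne t$, the inclusion $\Lambda_{T\setminus\{s,t\}}\subset\Lambda_{T\setminus s}$ gives a homomorphism of the corresponding quotients and an equivariant map $E_{T\setminus t,s}\to E_{T,s}$. Hence the restriction of $\phi_{T,s}$ to $W_{T\setminus t}$ factors through $\phi_{T\setminus t,s}$, and so kills $\Lambda_{T\setminus t}$. This proves \eqref{eq nested}.

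Take $Q=W/\Lambda_S$. Each $\rho_T$ is a composition of maps $\rho_{\hat t}$, so \eqref{eq nested} gives (1). It also shows that $Q_{\hat s}=W_{\hat s}/\Lambda_{\hat s}$. The homomorphism $\phi_{S,s}$ descends to $Q$ and sends $k_1s\cdots k_ms$ to $(e_1\cdots e_m,\,k_1\cdots k_m)$, where $e_i=k_1\cdots k_iQ_{\lk(s)}$. Consecutive $e_i$ are distinct, so the first component is non-trivial. This gives (2).
\end{proof}

For such a quotient, $Q_T$ is the fixed set of $\rho_T$. Since $\rho_T\rho_{T'}=\rho_{T\cap T'}$, we have
\begin{equation}\label{eq intersection}
Q_T\cap Q_{T'}=\rho_T(Q_{T'})=Q_{T\cap T'}.
\end{equation}

\subsection{Counting walls}

\begin{lemma}\label{lem walls}
Given an integer $R\ge1$ and a finite index normal subgroup $\Lambda_0\subset W$, there are a finite index normal subgroup $\Lambda$ of $W$ inside $\Lambda_0$ and a map $N:W\to\{0,1\}^q\subset\BR^q$, factoring through $W/\Lambda$, such that:
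\begin{enumerate}
\item $|N(a)-N(b)|^2\le|a^{-1}b|$ for all $a,b\in W$.
\item If $|N(a)-N(b)|^2\le R$, then $a^{-1}b\Lambda$ contains an element of length at most $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q$ from Lemma \ref{lem quotient} with $L=2R$. A {\em wall of type $s$} is a pair $[s,x]=(s,xQ_{\st(s)})$ with $x\in Q$. The group $Q$ acts on the finite set $\CW$ of walls, and we identify subsets of $\CW$ with vectors in $\mathbb F_2^{\CW}=\{0,1\}^q$. The assignment $s\mapsto([s,1],s)$ respects the relations of $W$, and so defines a homomorphism
$$W\to\mathbb F_2^{\CW}\rtimes Q,\qquad w\mapsto(N(w),\bar w).$$
Let $\Lambda$ be its kernel. We have $N(ww')=N(w)+\bar wN(w')$ modulo $2$. Hence $|N(a)-N(b)|^2$ is the cardinality of $N(a^{-1}b)$, and (1) follows.

For (2), suppose that $N(w)$ has $n\le R$ elements. We show by induction on $n$ that $w\Lambda$ contains an element of length at most $n$.
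\smallskip

{\em Step 1: The walls of one type form a path.} Let $\CG_t$ be the graph with vertex set $Q/Q_{\hat t}$ whose edges are the walls of type $t$, where $[t,x]$ joins $xQ_{\hat t}$ to $xtQ_{\hat t}$. A non-backtracking walk of length $m$ from the base vertex $Q_{\hat t}$ ends at $k_1t\cdots k_mtQ_{\hat t}$, with the $k_i$ as in Lemma \ref{lem quotient}(2). Since $Q$ is transitive on vertices, $\CG_t$ has girth greater than $2R$.

Let $N_t(w)$ be the set of walls of type $t$ in $N(w)$. Reading a word for $w$ shows that $N_t(w)$ is a mod $2$ chain in $\CG_t$ with boundary $Q_{\hat t}+\bar wQ_{\hat t}$. It is too small to contain a cycle. So it is the edge set of an embedded, possibly trivial, path $P_t$ from $Q_{\hat t}$ to $\bar wQ_{\hat t}$.

If $n=0$, it follows that $\bar w\in\bigcap_tQ_{\hat t}$. This group is trivial by \eqref{eq intersection}, so $w\in\Lambda$. From now on assume that $n>0$.
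\smallskip

{\em Step 2: If $[s,x]\in N(w)$ and $t\notin\st(s)$, then $xQ_{\hat t}$ lies on $P_t$.} Let $\CG_{s,t}$ be the graph with vertex set $Q/Q_{S\setminus\{s,t\}}$ whose edges are the walls of types $s$ and $t$, attached as above. It is well defined because $\lk(s)$ and $\lk(t)$ avoid $\{s,t\}$. It maps to $\CG_t$, bijectively on the edges of type $t$, with each edge $[s,y]$ collapsing to the vertex $yQ_{\hat t}$. It maps to $\CG_s$ in the same way.

The chain $N_s(w)+N_t(w)$ in $\CG_{s,t}$ is the edge-disjoint union of a path from the base vertex and a mod $2$ cycle. The images of this cycle in $\CG_s$ and $\CG_t$ have at most $R$ edges, so they are empty, and hence so is the cycle. Thus the chain is a path. Its image in $\CG_t$ is $P_t$ and contains $xQ_{\hat t}$.
\smallskip

{\em Step 3: Some wall $[s,1]$ belongs to $N(w)$.} Among all triples $(s,x,T)$ with $[s,x]\in N(w)$ and $x\in Q_T$, choose one with $|T|$ minimal. It suffices to show that $T\subset\st(s)$, because then $[s,x]=[s,1]$.

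Suppose that $t\in T\setminus\st(s)$. By minimality and \eqref{eq intersection} we have $x\notin Q_{\hat t}$. So, by Step 2, a non-trivial initial segment $P$ of $P_t$ joins $Q_{\hat t}$ to $xQ_{\hat t}$. Since $t\in T$, the endomorphism $\rho_T$ induces a graph morphism of $\CG_t$, and this morphism fixes both ends of $P$. By the girth bound, $P$ is the only walk of its length between those ends. Hence $\rho_T$ fixes the first edge of $P$, which has the form $[t,y]$ with $y\in Q_{\hat t}$. Therefore $[t,\rho_T(y)]\in N(w)$ and $\rho_T(y)\in Q_{T\setminus t}$. This contradicts the minimality of $|T|$.
\smallskip

With $s$ as in Step 3, the set $N(sw)=s\cdot([s,1]+N(w))$ has $n-1$ elements. The induction hypothesis applied to $sw$ completes the proof.
\end{proof}

\subsection{Back to the manifold}

\begin{proof}[Proof of Proposition \ref{prop separate}]
By (A) we have $\Gamma\subset W'\subset W$, with $W'$ of finite index, and a retraction $r:W'\to\Gamma$. Let $C_0^2$ be the largest length in $W$ of an element $\gamma\in\Gamma$ with $\gamma K\cap K\ne\emptyset$. Set
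$$R=\lceil(A+2C_0)^2\rceil,\qquad D(A)=\max\{\diam(K\cup wK):w\in\Gamma,\ |w|\le R\}.$$

Write $M_1=\Gamma_1\backslash\BH^d$. Since $W$ is residually finite, it has a finite index normal subgroup $\Lambda_1$ which avoids the finitely many non-trivial elements $r(w)^{-1}w$ with $w\in W'\setminus\Gamma$ and $|w|\le R$. Let $\Lambda_0$ be a finite index normal subgroup of $W$ inside $\Lambda_1\cap r^{-1}(\Lambda_1\cap\Gamma_1)$. Then $\Gamma\cap\Lambda_0\subset\Gamma_1$. Moreover, every $w\in\Gamma\Lambda_0$ satisfies $r(w)^{-1}w\in\Lambda_1$, so
\begin{equation}\label{eq separable}
w\in\Gamma\Lambda_0\ \text{ and }\ |w|\le R\quad\Longrightarrow\quad w\in\Gamma.
\end{equation}

Take $\Lambda$ and $N$ from Lemma \ref{lem walls}, and define
$$Z(x)=\sum_{\gamma\in\Gamma}\chi(\gamma^{-1}x)\,N(\gamma).$$
This map descends to $M=(\Gamma\cap\Lambda)\backslash\BH^d$. If $x\in aK$ with $a\in\Gamma$, then boundedly many $\gamma$ contribute near $x$, and they all satisfy $|N(\gamma)-N(a)|\le C_0$. Subtracting the constant $N(a)$, we get $|Z(x)-N(a)|\le C_0$ and the bounds on $\nabla^kZ$.

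Suppose now that $x\in aK$ and $y\in bK$ satisfy $|Z(x)-Z(y)|<A$. Then $|N(a)-N(b)|^2\le R$, so $a^{-1}b\Lambda$ contains some $w$ with $|w|\le R$. By \eqref{eq separable} we have $w\in\Gamma$. Thus $b=\lambda aw$ with $\lambda\in\Gamma\cap\Lambda$, and both $x$ and $\lambda^{-1}y$ lie in $a(K\cup wK)$. Hence the images of $x$ and $y$ in $M$ are within $D(A)$ of each other.
\end{proof}

\section{The embeddings}\label{sec embeddings}

\subsection{Correcting the metric}
Nash's theorem on free isometric embeddings, together with his implicit function theorem (\cite{Nash}; see also \cite[Sections 2.3 and 3.1]{PDR}), gives the following. {\em For every closed Riemannian manifold $(M_0,g_0)$ there are $k,s,\theta_0>0$ such that all smooth metrics within $\theta_0$ of $g_0$ in the $C^k$-norm are induced by smooth maps $M_0\to\BR^s$ of uniformly bounded $C^2$-norm.} We need a version which is uniform over finite covers.

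\begin{lemma}\label{lem nash}
For every closed Riemannian manifold $(M_0,g)$ there are $k$, $C$ and $0<\theta<1$ with the following property. If $M$ is a finite cover of $M_0$ and $h$ is a smooth quadratic form on $M$ with $\|h-g\|_{C^k}\le\theta$, then there is a map $Y$ from $M$ to a euclidean space with $g_Y=h$ and $|\nabla^2Y|\le C$.
\end{lemma}

\begin{proof}
Choose finitely many embedded balls $B_i\subset M_0$ and smooth functions $\zeta_i,\xi_i$, compactly supported in $B_i$, with $\sum\zeta_i^2=1$ and $\xi_i=1$ on the support of $\zeta_i$. Fix $\delta>0$ so small that $g_0=g-\delta^2\sum(d\zeta_i)^2$ is a metric, and apply the statement above to $g_0$. After composing with a locally isometric map from $\BR^s$ onto a product of small circles, we may assume that the maps it provides take values in the sphere of radius $\delta$ around the origin.

Put $f=h-g$. If $B\subset M$ is a lift of $B_i$, we can view $\xi_i\cdot f|_B$ as a form on $M_0$. For $\theta$ small enough, $g_0+\xi_i\cdot f|_B$ is induced by a map $Y_B$ with $|Y_B|=\delta$ and bounded $C^2$-norm. Lift $\zeta_iY_B$ to $B$ and extend it by zero to $M$. On $B$ this map induces $\zeta_i^2(g_0+f)+\delta^2(d\zeta_i)^2$.

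Let $Y$ be the direct sum of these maps over all $i$ and all lifts $B$. Each point of $M$ over $B_i$ lies in exactly one lift of $B_i$. Hence $g_Y=g+f=h$, and $|\nabla^2Y|$ is bounded independently of $M$.
\end{proof}

\subsection{Optimal reach}
We now prove the second part of Theorem \ref{thm main}, with an addendum that we will need for the thick diagonal.

\begin{theorem}\label{thm precise}
Let $M_0$ be as in the second part of Theorem \ref{thm main}. For all $0<\tau<\tau_d$ and $\delta>0$ there are a finite cover $M$ of $M_0$ and an isometric embedding $X:M\to\BR^s$ with reach at least $\tau$, such that
$$\big|\Psi_X(x,y)-\psi(d_M(x,y))\big|\le\delta\quad\text{whenever}\quad d_M(x,y)\le\pi\tau_d.$$
\end{theorem}

\begin{proof}
Let $g$ be the hyperbolic metric. Take $k,C,\theta$ from Lemma \ref{lem nash}, and $C_j$ and $D(\cdot)$ from Proposition \ref{prop separate}. We make four choices, in this order.

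First, fix $\beta>0$ such that $\beta^2\|g_Z\|_{C^k}\le\theta/2$ for every map $Z$ with $|\nabla^jZ|\le C_j$ for all $j\ge 1$.

Second, fix $\eta\in(0,1)$ so small that
$$\tau_d^{-2}+\eta\,(1+\beta^2C_2^2+C^2)\le\tau^{-2}\quad\text{and}\quad(1-\eta)\,(\psi(\pi\tau)-\eta)\ge4\tau^2.$$
This is possible by \eqref{eq room}. Put $A=2\tau/(\beta\sqrt\eta)$ and $D=\max\{D(A),\pi\tau_d\}$.

Third, use Proposition \ref{prop approx} and \eqref{eq derivatives} to find a periodic map $F$ such that
\begin{itemize}
\item $\|g-g_F\|_{C^k}\le\eta\theta/2$,
\item $|(F\circ c)''|^2\le\tau_d^{-2}+\eta$ for all geodesics $c$, and
\item $|\Psi_F-\Psi|\le\eta$ on all pairs at distance at most $D$.
\end{itemize}
These bounds hold on all of $\BH^d$ because $\Psi_F$ is invariant under the cocompact group $\Gamma$. The map $F$ descends to a finite cover $M_1$ of $M_0$.

Fourth, apply Proposition \ref{prop separate} to $A$ and $M_1$ to get $M$ and $Z$.

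The form
$$h=g+\frac{1-\eta}\eta\,(g-g_F)-\beta^2g_Z$$
on $M$ is within $\theta$ of $g$, so Lemma \ref{lem nash} gives $Y$ with $g_Y=h$ and $|\nabla^2Y|\le C$. We set
$$X=\big(\sqrt{1-\eta}\,F,\ \beta\sqrt\eta\,Z,\ \sqrt\eta\,Y\big).$$
Then $g_X=(1-\eta)g_F+\eta\beta^2g_Z+\eta h=g$, and along every geodesic
$$|(X\circ c)''|^2\le\tau_d^{-2}+\eta+\eta\beta^2C_2^2+\eta C^2\le\tau^{-2}.$$

If $\pi\tau\le d_M(x,y)\le D$, we lift $x$ and $y$ to points of $\BH^d$ at the same distance. Since $\psi$ is increasing, we get $\Psi_X(x,y)\ge(1-\eta)(\psi(\pi\tau)-\eta)\ge4\tau^2$. If $d_M(x,y)>D$, then $\Psi_X(x,y)\ge\eta\beta^2A^2=4\tau^2$. By Lemma \ref{lem criterion}, $X$ is an embedding with reach at least $\tau$.

Finally, $Z$ and $Y$ are Lipschitz with constants independent of $\eta$. So $\Psi_X=\psi(d_M)+O(\eta)$ on pairs at distance at most $\pi\tau_d$, and it suffices to have taken $\eta$ small enough.
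\end{proof}

Scaling by $1/\tau$ gives a submanifold with reach at least $1$ and constant curvature $-\tau^2$. For an orientable surface of genus $\mathbf g$ its area is $4\pi(\mathbf g-1)/\tau^2$, and $\tau^2$ can be arbitrarily close to $2$. Together with \eqref{eq mean scalar} and the Gauss--Bonnet theorem, this proves Corollary \ref{cor curvature}.

\subsection{Large injectivity radius}
For the remaining part of Theorem \ref{thm spectral} we embed $M$ into $L^2(M)$ by a kernel, in the spirit of \cite{BBG}.

\begin{proof}[Proof of Theorem \ref{thm spectral}(2)]
Let $\lambda_0=\frac14(d-1)^2$, and fix a smooth non-increasing function $\zeta$ on $[0,\infty)$ which equals $1$ near $0$ and vanishes on $[1,\infty)$. For large $\rho$, let $\varphi$ be the radial function on $\BH^d$ equal to $e^{-(d-1)r/2}\zeta(r/\rho)$ for $r\ge1$, extended to $r\le 1$ in a fixed smooth non-increasing way. As $\rho\to\infty$, the $L^2$-norm of $\Delta\varphi+\lambda_0\varphi$ stays bounded while that of $\varphi$ tends to infinity. Hence $\lambda=\|\Delta\varphi\|^2/\|\nabla\varphi\|^2$ tends to $\lambda_0$. Fix $\rho$ with $\sigma=\tau_d(\lambda)>\tau$, and scale $\varphi$ so that $\|\nabla\varphi\|^2=d$.

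Suppose that $\inj(M)\ge4\rho$, and define $P:M\to L^2(M)$ by $P(x)=\varphi(d_M(x,\cdot))$. Then $\Psi_P(x,y)$ is a function of $d_M(x,y)$, the same one as for $\BH^d$. This function is non-decreasing: $\varphi$ is a superposition of indicator functions of concentric balls, and the intersection of two balls loses volume as their centers move apart.

By symmetry and our normalisation, $P$ is isometric and its normal curvatures are all equal. Moreover $|H|^2=\|\Delta\varphi\|^2=d\lambda$. Formula \eqref{eq gauss}, which is equally valid in Hilbert space, shows that the normal curvatures equal $1/\sigma$. As in \eqref{eq room}, it follows that $\Psi_P>4\tau^2$ on all pairs with $d_M\ge\pi\tau$.

Apply Lemma \ref{lem nash} with $M_0=M$. Take $\eta$ small, and then a finite dimensional orthogonal projection $F$ of $P$ which is sufficiently $C^{k+2}$-close to $P$. Let $Y$ induce $g+\frac{1-\eta}\eta(g-g_F)$. As in the previous proof, the map $(\sqrt{1-\eta}\,F,\sqrt\eta\,Y)$ satisfies the hypotheses of Lemma \ref{lem criterion}.
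\end{proof}

\section{Comparison with the known bounds}\label{sec compare}

\subsection*{The thick diagonal of the extremal manifolds}
Define $\ell(\epsilon)$ by $\psi(\tau_d\ell(\epsilon))=\tau_d^2\epsilon^2$. Let $V_d(\epsilon)$ be the volume of a ball of radius $\ell(\epsilon)$ in the $d$-dimensional hyperbolic space of curvature $-\tau_d^2$.

\begin{proof}[Proof of Theorem \ref{thm diagonal}]
The upper bound is Proposition \ref{prop upper}. For the lower bound, apply Theorem \ref{thm precise} with $\tau\to\tau_d$ and $\delta\to0$, and scale each embedding by $1/\tau$. We get submanifolds $M_n$ with reach at least $1$ and constant curvature tending to $-\tau_d^2$.

For $\epsilon\le1$, the set $\BB^{M_n}(x,\epsilon)$ lies in the embedded inner ball of radius $\frac\pi3$. On that ball, $|x-y|^2-\tau_d^{-2}\psi(\tau_d\,d_{M_n}(x,y))$ tends uniformly to $0$. Since $\psi$ is strictly increasing, we get
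\begin{equation}\label{eq limit}
\frac{\vol(DM_n(\epsilon))}{\vol(M_n)}\to V_d(\epsilon).
\end{equation}
By \eqref{eq psi} we have $\ell(\epsilon)=\epsilon+\frac1{24}\epsilon^3+O(\epsilon^5)$. Therefore
$$V_d(\epsilon)=\omega_d\,\ell(\epsilon)^d\Big(1+\frac{d(d-1)\,\tau_d^2}{6(d+2)}\,\epsilon^2+O(\epsilon^4)\Big)=\omega_d\,\epsilon^d\Big(1+\frac d8\,\epsilon^2+O(\epsilon^4)\Big),$$
and the claim follows.
\end{proof}

\subsection*{The bound of Grillet and Souto}
Expanding the upper bound in \cite[Theorem 1.2]{GS}, one finds the quadratic term
$$\frac{d(d-1)}{3(d+2)}\,(\epsilon_1^2-\epsilon_2^2)+\frac d{24}\,\epsilon_1^2$$
in place of $\frac d8(\epsilon_1^2-\epsilon_2^2)$. Their coefficient of $\epsilon_1^2$ is thus optimal for surfaces. It is too large for every $d\ge3$, by a factor which tends to $3$.

For surfaces we can also compare at the scales actually used in \cite{GS}. Here $\psi(r)=8\log\cosh\frac r2$, so
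$$V_2(\epsilon)=2\pi\big(e^{\epsilon^2/2}-1\big).$$
With $\epsilon_1=0.78$ and $\epsilon_2=0.2$, the slope \eqref{eq slope} is less than $2.113$ for every closed surface with reach at least $1$ \cite[Corollary 3.5]{GS}. By \eqref{eq limit}, there are such surfaces for which it exceeds $2.107$.
\medskip

We end with three things that we have not proved.

\noindent{\bf (1)} We do not know whether $\vol(DM(\epsilon))\le V_d(\epsilon)\vol(M)$ holds, without an error term, for all closed reach-$1$ manifolds and all small $\epsilon$.

\noindent{\bf (2)} The construction gives no useful bound on the degree of the cover or on the ambient dimension. It therefore does not determine the best constants in a fixed $\BR^s$.

\noindent{\bf (3)} We do not know whether the second part of Theorem \ref{thm main} holds for every closed hyperbolic manifold of dimension $d\ge4$. By Theorem \ref{thm spectral}(1), it would imply that each of them has finite covers with arbitrarily small $\lambda_1$, as the Lubotzky--Sarnak conjecture predicts.

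\begin{thebibliography}{99}

\bibitem{Agol}
I. Agol, {\em The virtual Haken conjecture}, with an appendix by I. Agol, D. Groves and J. Manning, Doc. Math. 18 (2013).

\bibitem{AGS}
G. Arzhantseva, E. Guentner and J. \v Spakula, {\em Coarse non-amenability and coarse embeddings}, Geom. Funct. Anal. 22 (2012).

\bibitem{BBG}
P. B\'erard, G. Besson and S. Gallot, {\em Embedding Riemannian manifolds by their heat kernel}, Geom. Funct. Anal. 4 (1994).

\bibitem{BHW}
N. Bergeron, F. Haglund and D. Wise, {\em Hyperplane sections in arithmetic hyperbolic manifolds}, J. Lond. Math. Soc. 83 (2011).

\bibitem{Bieberbach}
L. Bieberbach, {\em Eine singularit\"atenfreie Fl\"ache konstanter negativer Kr\"ummung im Hilbertschen Raum}, Comment. Math. Helv. 4 (1932).

\bibitem{BLW}
J.-D. Boissonnat, A. Lieutier and M. Wintraecken, {\em The reach, metric distortion, geodesic convexity and the variation of tangent spaces}, J. Appl. Comput. Topol. 3 (2019).

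\bibitem{BT}
L. Bowen and R. Tucker-Drob, {\em On a co-induction question of Kechris}, Israel J. Math. 194 (2013).

\bibitem{DJ}
M. Davis and T. Januszkiewicz, {\em Right-angled Artin groups are commensurable with right-angled Coxeter groups}, J. Pure Appl. Algebra 153 (2000).

\bibitem{EO}
A. Eskin and H. Oh, {\em Ergodic theoretic proof of equidistribution of Hecke points}, Ergodic Theory Dynam. Systems 26 (2006).

\bibitem{GS}
L. Grillet and J. Souto, {\em Effective estimation of the dimension of a manifold from random samples}, arXiv:2209.01839.

\bibitem{PDR}
M. Gromov, {\em Partial differential relations}, Springer-Verlag, 1986.

\bibitem{Gromov}
M. Gromov, {\em Isometric immersions with controlled curvatures}, arXiv:2212.06122.

\bibitem{HW}
F. Haglund and D. Wise, {\em Special cube complexes}, Geom. Funct. Anal. 17 (2008).

\bibitem{IST}
M. Iwen, A. Tavakoli and B. Schmidt, {\em Lower bounds on the low-distortion embedding dimension of submanifolds of $\BR^n$}, arXiv:2105.13512.

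\bibitem{JS}
T. Januszkiewicz and J. \'Swi\k atkowski, {\em Simplicial nonpositive curvature}, Publ. Math. IH\'ES 104 (2006).

\bibitem{LS}
A. Lubotzky and Y. Shalom, {\em Finite representations in the unitary dual and Ramanujan groups}, Contemp. Math. 347 (2004).

\bibitem{Millson}
J. Millson, {\em On the first Betti number of a constant negatively curved manifold}, Ann. of Math. 104 (1976).

\bibitem{Nash}
J. Nash, {\em The imbedding problem for Riemannian manifolds}, Ann. of Math. 63 (1956).

\bibitem{NSW}
P. Niyogi, S. Smale and S. Weinberger, {\em Finding the homology of submanifolds with high confidence from random samples}, Discrete Comput. Geom. 39 (2008).

\bibitem{Otto}
M. Otto, {\em Highly acyclic groups, hypergraph covers, and the guarded fragment}, J. ACM 59 (2012).

\bibitem{Petrunin}
A. Petrunin, {\em Gromov's tori are optimal}, arXiv:2304.00886.

\bibitem{Tubed}
A. Petrunin, {\em Tubed embeddings}, arXiv:2402.16195.

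\bibitem{Reilly}
R. Reilly, {\em On the first eigenvalue of the Laplacian for compact submanifolds of Euclidean space}, Comment. Math. Helv. 52 (1977).

\end{thebibliography}
\end{document}
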